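\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\hx}{\hat{x}}
\newcommand{\hz}{\hat{z}}
\newcommand{\ogd}{\texttt{OGD}}
\newcommand{\dogd}{\texttt{DOGD}}
\newcommand{\eg}{\operatorname{EqGap}}
\newcommand{\reg}{\operatorname{Reg}}
\newcommand{\dreg}{\operatorname{DReg}}
\newcommand{\VN}{\mathcal{V}_{\epsilon\text{-NE}}}
\newcommand{\VA}{\mathcal{V}_{\A}}
\newcommand{\PA}{\mathcal{P}_{\A}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{On the Optimal Convergence of Learning Dynamics\\ in Time-Varying Games}
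\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How closely can learning agents follow the equilibria of a game that keeps changing? Anagnostides, Panageas, Farina and Sandholm showed that, in time-varying zero-sum games, the squared equilibrium gaps of optimistic gradient descent (\ogd) sum to $O(1+\VA+\VN)$. Here $\VA$ is the second-order variation of the payoff matrices and $\VN$ is the path length of approximate Nash equilibria. We improve this bound to
\[
O\Big(1+\min\big\{\VA+\VA^{1/3}\VN^{2/3},\ \PA\big\}\Big),
\]
where $\PA$ is the first-order variation of the payoff matrices. Our dynamics add a self-tuning damping term to \ogd. They are uncoupled, use the same feedback and learning rate, and need no knowledge of the horizon or of any variation measure. The new bound is optimal up to a constant factor among dimension-independent bounds, even for randomized and centralized algorithms. \ogd{} does not attain it: there are games on which \ogd{} incurs $\Omega(T^{2/5})$ while our dynamics incur $O(1)$. The upper bound extends to monotone multi-player games and to correlated equilibria, and it improves the known variation-dependent bounds on individual regret.
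\end{abstract}

\section{Introduction}

The convergence of learning dynamics in a fixed zero-sum game is by now well understood. Optimistic gradient descent (\ogd)~\cite{Chiang12,Rakhlin13} approaches Nash equilibria in its last iterate~\cite{Cai22,Gorbunov22}, and an anchored variant does so at the optimal rate~\cite{Cai23}. In applications, however, payoffs drift while the agents learn: demand shifts in a network, valuations change in a market, or a solver is handed one variant of a game after another. The agents then have to keep up with a moving target.

Building on Zhang, Zhao, Luo and Zhou~\cite{Zhang22}, Anagnostides, Panageas, Farina and Sandholm~\cite[Theorem~3.3]{APFS23} proved that the iterates $z^{(t)}$ of \ogd{} in a sequence of $T$ bilinear zero-sum games satisfy
\begin{equation}\label{eq:old}
\sum_{t=1}^T \big(\eg^{(t)}(z^{(t)})\big)^2 = O(1+\VA+\VN).
\end{equation}
Here $\VA$ sums the squared changes of the payoff matrix, and $\VN$ is the length of the most favorable path through approximate Nash equilibria. To our knowledge, \eqref{eq:old} has remained the best bound of its kind without strong monotonicity. It charges the players in full for the movement of the equilibria, although equilibria can travel far under minute changes in the payoffs. This leads to the question we address: \emph{What is the smallest cumulative squared equilibrium gap that can be guaranteed in time-varying games, and can uncoupled dynamics attain it without knowing how the games vary?}

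\subsection{Our results}

We determine this quantity up to a constant factor and answer the second question in the affirmative.

\paragraph{Bilinear saddle-point problems}
We introduce \emph{damped optimistic gradient descent} (\dogd). Each player runs \ogd, but subtracts from every step a moving average of its own past steps, and adjusts the length of the averaging window by a one-line rule. Our main result (Theorem~\ref{thm:main}) replaces the right-hand side of~\eqref{eq:old} by
\begin{equation}\label{eq:new}
O\Big(1+\min\big\{\VA+\VA^{1/3}\VN^{2/3},\ \PA\big\}\Big),
\end{equation}
where $\PA$ sums the (unsquared) changes of the payoff matrix. By the AM-GM inequality, \eqref{eq:new} is never worse than~\eqref{eq:old}, and it is of strictly lower order whenever $\VN$ dominates the other terms in~\eqref{eq:old}.

For example, suppose that the matrix moves by at most $\delta$ per round. Refreshing the equilibrium every $\delta^{-1/2}$ rounds shows that $\VN=O(T\sqrt\delta)$, so \eqref{eq:old} gives a long-run average gap of $O(\delta^{1/4})$. The bound~\eqref{eq:new} gives $O(\delta^{1/2})$. With a tuned learning rate, we also reduce the dependence of each player's regret on $\VN$ from a square root to a cube root (Corollary~\ref{cor:regret}).

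The proof of~\eqref{eq:old} uses one potential, the distance to equilibrium, which is affected by $\VN$. We pair it with a second potential, essentially the speed of the dynamics, which is affected only by changes in the payoffs. Damping makes the first potential pay for the slowly varying part of the motion and the second pay for the rapidly varying part. The window rule keeps the two parts in balance, and each player can apply it alone.

\paragraph{Lower bounds}
We match~\eqref{eq:new} for every horizon and all positive budgets on the three variation measures, once the trivial bounds $\PA\le\sqrt{T\VA}$ and $\PA=O(T)$ are taken into account (Theorem~\ref{thm:lower}). The lower bound applies to randomized algorithms that control both players. We also show that a sharper analysis of \ogd{} could not have given~\eqref{eq:new} (Proposition~\ref{prop:ogd}).

\paragraph{Multi-player games}
The upper bound holds in all Lipschitz monotone games, including convex-concave problems and polymatrix zero-sum games (Theorem~\ref{thm:detailed}). As a consequence, it improves the guarantee of~\cite{APFS23} for tracking correlated equilibria in general-sum games with a mediator (Corollary~\ref{cor:ce}).

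\subsection{Further related work}

Regret in time-varying zero-sum games was studied in~\cite{Cardoso19,Zhang22}. Let $\mathcal V_{\rm NE}\ge \VN$ be the path length of exact equilibria, let $\mathcal W_{\A}=\sum_t\|\A^{(t)}-\bar\A\|$ be the total deviation from the average matrix, and let $Q=\VA+\min\{\mathcal V_{\rm NE},\mathcal W_{\A}\}$. Up to factors depending on the dimension, Zhang et al.~\cite{Zhang22} obtain individual regret $\tilde O(\sqrt{1+Q})$ and cumulative duality gap
\[
\tilde O\big(\min\{T^{3/4}(1+Q)^{1/4},\ T^{1/2}(1+Q^{3/2}+\mathcal V_{\rm NE}Q)^{1/2}\}\big).
\]
Since $\PA\le 2\mathcal W_{\A}$, the bound~\eqref{eq:new} is always $O(1+Q)$, so our cumulative duality gap is at most $O(\sqrt{T(1+Q)})$. Other work tracks equilibria under strong monotonicity or a contraction property~\cite{Duvocelle23,Yan23,Hadiji24,Liu26}, treats periodic or convergent sequences of games~\cite{Feng23}, or studies other notions of regret for online saddle-point problems~\cite{Meng23,Vyas26}.

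Our damping term is a pull toward a moving anchor, an idea with a long history in static problems. Anchoring originates with Halpern~\cite{Halpern67} and underlies the accelerated methods of~\cite{Diakonikolas20,Yoon21,Cai23}. Anchors that move appear in~\cite{Malitsky20,Alcala23}. The closest method is Fast OGDA~\cite{Bot22,Sedlmayer23}: for a frozen window $1/\beta$, the unconstrained continuous-time analogue of \dogd{} is $\ddot z+2\beta\dot z+\frac{d}{dt}F(z)+\beta F(z)=0$, a constant-coefficient version of the system behind that method. What is new here is the rule for the window and the analysis under time variation.

Several ingredients of our proofs are borrowed. The first potential follows the dynamic RVU argument of~\cite{Syrgkanis15,Zhang22,APFS23}, and the second adapts the last-iterate potentials of~\cite{Cai22,Gorbunov22}. We also use the batching device of~\cite{Besbes15}. Our lower bound builds on chain constructions for linear problems~\cite{Nemirovsky92,Ouyang21} and on the use of random rotations against randomized algorithms~\cite{Woodworth16}. That slow rotations are hard for \ogd{} is familiar from the static lower bound of~\cite{Golowich20}.

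\section{Preliminaries}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of a matrix. Player $i\in[n]$ has a nonempty convex compact strategy set $\cX_i$ of diameter at most $D_i>0$, with Euclidean projection $\Pi_{\cX_i}$. We set $\cZ=\prod_i\cX_i$, $D^2=\sum_iD_i^2$ and $\|\cZ\|=\max_{z\in\cZ}\|z\|$. The $O(\cdot)$ notation hides time-independent parameters, whereas $\lesssim$ hides only absolute constants.

\paragraph{Time-varying games}
The game in round $t$ is described by an operator $F^{(t)}=(F_1^{(t)},\dots,F_n^{(t)})$ on $\cZ$. The players choose $z^{(t)}=(x_1^{(t)},\dots,x_n^{(t)})\in\cZ$, after which Player $i$ observes only the utility vector $u_i^{(t)}=-F_i^{(t)}(z^{(t)})$. We assume that each $F^{(t)}$ is $L$-Lipschitz, bounded in norm by $G$, and \emph{monotone}, meaning that $\ip{F^{(t)}(z)-F^{(t)}(z')}{z-z'}\ge0$ on $\cZ$. The equilibrium gap of $z=(x_1,\dots,x_n)$ is the largest best-response gap,
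\[
\eg^{(t)}(z)=\max_{i\in[n]}\ \max_{x_i'\in\cX_i}\ \ip{F_i^{(t)}(z)}{x_i-x_i'}.
\]
A point with gap zero is a Nash equilibrium (NE). One always exists, by Brouwer's theorem applied to $z\mapsto\Pi_{\cZ}(z-F^{(t)}(z))$.

In a \emph{bilinear saddle-point problem} (BSPP), Player $x$ minimizes and Player $y$ maximizes $x^\top\A^{(t)}y$ over $\cX\times\cY$. Then $F^{(t)}(x,y)=(\A^{(t)}y,-(\A^{(t)})^\top x)$, and the assumptions hold for any $L\ge\max_t\|\A^{(t)}\|$ with $G=L\|\cZ\|$.

\paragraph{Dynamic regret}
The dynamic regret of Player $i$ against comparators $x_i^{(1,\star)},\dots,x_i^{(T,\star)}\in\cX_i$ is $\dreg_i^{(T)}=\sum_{t=1}^T\ip{x_i^{(t,\star)}-x_i^{(t)}}{u_i^{(t)}}$. Its maximum over constant sequences is the external regret $\reg_i^{(T)}$.

\paragraph{Optimistic gradient descent}
A player using \ogd{} with learning rate $\eta$ starts from the point $\hx^{(1)}\in\cX$ of least norm and from $u^{(0)}=0$. It plays $x^{(t)}=\Pi_{\cX}(\hx^{(t)}+\eta u^{(t-1)})$ and then sets $\hx^{(t+1)}=\Pi_{\cX}(\hx^{(t)}+\eta u^{(t)})$.

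\section{Optimal convergence in time-varying games}

Section~\ref{sec:bspp} presents the dynamics and the main upper bound. Section~\ref{sec:lower} shows that the bound is tight, and Section~\ref{sec:general} applies it to general-sum games.

\subsection{Bilinear saddle-point problems}\label{sec:bspp}

The proofs for this subsection appear in Appendix~\ref{app:upper}. We measure the variation of the payoff matrices by
\[
\VA=\sum_{t=1}^{T-1}\|\A^{(t+1)}-\A^{(t)}\|^2
\qquad\text{and}\qquad
\PA=\sum_{t=1}^{T-1}\|\A^{(t+1)}-\A^{(t)}\|.
\]
For the equilibria we use the measure of~\cite{APFS23},
\[
\VN=\inf_{z^{(1,\star)},\dots,z^{(T,\star)}\in\cZ}\left\{\sum_{t=1}^{T-1}\|z^{(t+1,\star)}-z^{(t,\star)}\|+C\sum_{t=1}^T\eg^{(t)}(z^{(t,\star)})\right\},\qquad C=\frac{n}{4LD}.
\]
For $n=2$, this is the smallest value of $C$ for which~\eqref{eq:old} was proved.

In \dogd, Player $i$ starts from any $\hx_i^{(1)}\in\cX_i$, with $p_i^{(1)}=u_i^{(0)}=0$ and $\beta_i^{(1)}=\frac18$, and iterates
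\begin{equation}\label{eq:dogd}\tag{\dogd}
\begin{aligned}
x_i^{(t)}&=\Pi_{\cX_i}\big(\hx_i^{(t)}-p_i^{(t)}+\eta u_i^{(t-1)}\big),\\
\hx_i^{(t+1)}&=\Pi_{\cX_i}\big(\hx_i^{(t)}-p_i^{(t)}+\eta u_i^{(t)}\big),\\
q_i^{(t)}&=\hx_i^{(t+1)}-\hx_i^{(t)}-p_i^{(t)},\\
\beta_i^{(t+1)}&=\min\Big\{\frac18,\ \beta_i^{(t)}+\frac{\|q_i^{(t)}\|^2-\|p_i^{(t)}\|^2}{8D_i^2}\Big\},\\
p_i^{(t+1)}&=p_i^{(t)}+\beta_i^{(t+1)}q_i^{(t)}.
\end{aligned}
\end{equation}
The vector $p_i$ averages the player's steps over a window of length about $1/\beta_i$. Each step thus splits into a slow part $p_i$ and a fast part $q_i$. The window grows when the slow part is the larger one, and shrinks when the fast part is. Like \ogd, the method uses one utility vector and two projections per round. It also satisfies the same regret bound against arbitrary utilities, up to constants (Lemma~\ref{lem:rvu}).

\begin{theorem}[Detailed version in Theorem~\ref{thm:detailed}]\label{thm:main}
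Let both players run \dogd{} with $\eta=\frac1{4L}$ in any sequence of BSPPs with $\|\A^{(t)}\|\le L$. Then, for every $T$,
\[
\sum_{t=1}^T\big(\eg^{(t)}(z^{(t)})\big)^2=O(\mathcal B),\qquad\text{where}\quad
\mathcal B=1+\min\big\{\VA+\VA^{1/3}\VN^{2/3},\ \PA\big\}.
\]
The hidden constant depends only on $L$, $D$ and $\|\cZ\|$.
\end{theorem}

Here is an informal account of the exponents. The squared gaps are controlled, essentially, by $S=\sum(\|p\|^2+\|q\|^2)$, summed over players and rounds. Ignoring lower-order terms, the two potentials give
\[
\sum\|p\|^2/\beta=O(\VN)\qquad\text{and}\qquad\sum\beta\|q\|^2=O\big(\sqrt{\VA S}\big).
\]
If $\|p\|$ and $\|q\|$ were equal in every round, Cauchy-Schwarz would eliminate $\beta$ and give $S^2=O(\VN\sqrt{\VA S})$, that is, $S=O(\VA^{1/3}\VN^{2/3})$. The window rule makes $\|q\|^2-\|p\|^2$ telescope, which turns out to be just as good (Lemma~\ref{lem:balance}).

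Markov's and Jensen's inequalities give the following consequences.

\begin{corollary}\label{cor:avg}
Under the assumptions of Theorem~\ref{thm:main}, at most $O(\mathcal B/\epsilon^2)$ of the first $T$ iterates have gap larger than $\epsilon$, and the average gap is $O(\sqrt{\mathcal B/T})$.
\end{corollary}

The analysis also bounds the regret of each player.

\begin{corollary}\label{cor:regret}
If both players run \dogd{} with a learning rate tuned to the variation measures, then
\[
\reg_x^{(T)},\ \reg_y^{(T)}=O\Big(\sqrt{1+\VA}+\min\big\{\VA^{1/8}\VN^{1/4},\ \PA^{1/3}\big\}\Big).
\]
\end{corollary}

Since $\VA^{1/8}\VN^{1/4}\le\VA^{1/2}+\VN^{1/3}$, this improves the bound $O(\sqrt{1+\VA+\VN})$ that~\cite{APFS23} obtain under similar tuning. It is also at most $O(\sqrt{1+Q})$, the rate of~\cite{Zhang22}, although their algorithm needs no tuning.

\subsubsection{Beyond bilinear saddle-point problems}

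Our proof uses only monotonicity and Lipschitz continuity. Theorem~\ref{thm:main} therefore holds for any number of players, with $\VA$ and $\PA$ replaced by
\[
\mathcal V_F=\sum_{t=1}^{T-1}\max_{z\in\cZ}\|F^{(t+1)}(z)-F^{(t)}(z)\|^2
\qquad\text{and}\qquad
\mathcal P_F=\sum_{t=1}^{T-1}\max_{z\in\cZ}\|F^{(t+1)}(z)-F^{(t)}(z)\|.
\]
We prove it in this generality. The bound~\eqref{eq:old} also extends to non-monotone operators with the Minty (MVI) property~\cite{APFS23}. We claim no improvement there, because our second potential requires monotonicity.

\subsection{Lower bounds}\label{sec:lower}

The proofs for this subsection appear in Appendix~\ref{app:lower}. By an \emph{algorithm} we now mean any measurable, possibly randomized, rule that chooses both $x^{(t)}$ and $y^{(t)}$ from the past utility vectors of both players. It may know the horizon and the budgets below. Let $\mathbb B^d$ be the unit ball of $\R^d$.

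\begin{theorem}\label{thm:lower}
For every $T\in\mathbb N$ and all $V,W,P>0$, there is a dimension $d$ with the following property. For every algorithm there is a fixed sequence of BSPPs on $\cX=\cY=\mathbb B^d\times\{1\}$ with $\|\A^{(t)}\|\le L=2$, $\VN\le V$, $\VA\le W$ and $\PA\le P$, on which
\[
\E\sum_{t=1}^T\big(\eg^{(t)}(z^{(t)})\big)^2\gtrsim 1+\min\big\{W+W^{1/3}V^{2/3},\ P,\ \sqrt{TW},\ T\big\}.
\]
\end{theorem}

Every such sequence has $\PA\le\min\{\sqrt{TW},4T\}$. Hence Theorem~\ref{thm:main} matches Theorem~\ref{thm:lower} up to an absolute constant, simultaneously for all $T,V,W,P$.

The main hard instance consists of $N$ phases of length $2k$. In each phase the equilibrium moves out and back along a fresh chain of hidden directions, which is too long to be explored in time. This forces a total of order $N/k$, while $\VN$, $\VA$ and $\PA$ are at most of order $N$, $N/k^3$ and $N/k$.

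Our next result shows that \ogd, as analyzed in~\cite{APFS23}, is polynomially suboptimal already in constant dimension. The equilibrium circles at the frequency at which \ogd{} naturally rotates, and the resulting resonance keeps the gap large.

\begin{proposition}\label{prop:ogd}
For every $T$ there is a sequence of BSPPs on $\cX=\cY=[-1,1]^2\times\{1\}$ with $\|\A^{(t)}\|=L=1$ on which, for $\eta=\frac1{4L}$, the sum of squared gaps is $\Omega(T^{2/5})$ under \ogd{} and $O(1)$ under \dogd.
\end{proposition}

\subsection{General-sum multi-player games}\label{sec:general}

Following~\cite{APFS23}, we treat normal-form games through the zero-sum formulation of correlated equilibria (CE) due to Hart and Schmeidler~\cite{Hart89}. A mediator picks a distribution $\mu$ over action profiles, and Player $i$ picks a randomized map $\bar x_i$ from recommended actions to played actions. Let $\mu^\top\A_i^{(t)}\bar x_i$ be the gain of Player $i$ from this deviation in round $t$. Each player maximizes its own gain, and the mediator minimizes the sum of the gains. The CE gap is $\operatorname{CeGap}^{(t)}(\mu)=\max_i\max_{\bar x_i}\mu^\top\A_i^{(t)}\bar x_i$. Let $\A^{(t)}=[\A_1^{(t)},\dots,\A_n^{(t)}]$, and let $\mathcal V_{\rm CE}$ be the least path length of a sequence of CE of the $T$ games.

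\begin{corollary}\label{cor:ce}
If the mediator and all players run \dogd{} with $\eta=\frac1{4L}$, where $L\ge\max_t\|\A^{(t)}\|$, then
\[
\sum_{t=1}^T\big(\operatorname{CeGap}^{(t)}(\mu^{(t)})\big)^2=O\Big(1+\min\big\{\VA+\VA^{1/3}\mathcal V_{\rm CE}^{2/3},\ \PA\big\}\Big).
\]
\end{corollary}

The earlier bound in this model was $O(1+\VA+\mathcal V_{\rm CE})$~\cite{APFS23}. The proof is in Appendix~\ref{app:ce}.

\section{Conclusions and future work}

We determined the minimax cumulative squared equilibrium gap in time-varying zero-sum games, and attained it with a small uncoupled modification of \ogd. Several questions remain open. Our lower bound uses a dimension that grows with the horizon, so better bounds may hold for small games. Our optimality claim also concerns squared gaps only. The average gap in Corollary~\ref{cor:avg} is not optimal in static games, where accelerated methods do better~\cite{Cai23}, and its optimal dependence on the variation measures is unknown to us. Finally, it would be useful to remove the tuning from Corollary~\ref{cor:regret}, and to allow noisy or bandit feedback.

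\begin{thebibliography}{99}\small
\bibitem{Alcala23} J.~K. Alcala, Y.~T. Chow, M.~Sunkula. Moving anchor extragradient methods for smooth structured minimax problems. arXiv:2308.12359, 2023.
\bibitem{APFS23} I.~Anagnostides, I.~Panageas, G.~Farina, T.~Sandholm. On the convergence of no-regret learning dynamics in time-varying games. \emph{NeurIPS}, 2023. arXiv:2301.11241.
\bibitem{Besbes15} O.~Besbes, Y.~Gur, A.~Zeevi. Non-stationary stochastic optimization. \emph{Operations Research}, 2015.
\bibitem{Bot22} R.~I. Bo\c{t}, E.~R. Csetnek, D.-K. Nguyen. Fast optimistic gradient descent ascent (OGDA) method in continuous and discrete time. arXiv:2203.10947, 2022.
\bibitem{Cai22} Y.~Cai, A.~Oikonomou, W.~Zheng. Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228, 2022.
\bibitem{Cai23} Y.~Cai, W.~Zheng. Doubly optimal no-regret learning in monotone games. \emph{ICML}, 2023.
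\bibitem{Cardoso19} A.~R. Cardoso, J.~Abernethy, H.~Wang, H.~Xu. Competing against Nash equilibria in adversarially changing zero-sum games. \emph{ICML}, 2019.
\bibitem{Chiang12} C.-K. Chiang, T.~Yang, C.-J. Lee, M.~Mahdavi, C.-J. Lu, R.~Jin, S.~Zhu. Online optimization with gradual variations. \emph{COLT}, 2012.
\bibitem{Diakonikolas20} J.~Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. \emph{COLT}, 2020.
\bibitem{Duvocelle23} B.~Duvocelle, P.~Mertikopoulos, M.~Staudigl, D.~Vermeulen. Multi-agent online learning in time-varying games. \emph{Mathematics of Operations Research}, 2023.
\bibitem{Feng23} Y.~Feng, H.~Fu, Q.~Hu, P.~Li, I.~Panageas, B.~Peng, X.~Wang. On the last-iterate convergence in time-varying zero-sum games: Extra gradient succeeds where optimism fails. \emph{NeurIPS}, 2023.
\bibitem{Golowich20} N.~Golowich, S.~Pattathil, C.~Daskalakis. Tight last-iterate convergence rates for no-regret learning in multi-player games. \emph{NeurIPS}, 2020.
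\bibitem{Gorbunov22} E.~Gorbunov, A.~Taylor, G.~Gidel. Last-iterate convergence of optimistic gradient method for monotone variational inequalities. \emph{NeurIPS}, 2022.
\bibitem{Hadiji24} H.~Hadiji, S.~Sachs, C.~Guzm\'an. Tracking solutions of time-varying variational inequalities. arXiv:2406.14059, 2024.
\bibitem{Halpern67} B.~Halpern. Fixed points of nonexpanding maps. \emph{Bulletin of the AMS}, 1967.
\bibitem{Hart89} S.~Hart, D.~Schmeidler. Existence of correlated equilibria. \emph{Mathematics of Operations Research}, 1989.
\bibitem{Liu26} Y.~Liu, Z.~Yan, W.~Mei, W.~Zhao. Forgetting-factor regret for online zero-sum games. arXiv:2607.07078, 2026.
\bibitem{Malitsky20} Y.~Malitsky. Golden ratio algorithms for variational inequalities. \emph{Mathematical Programming}, 2020.
\bibitem{Meng23} Q.~Meng, J.~Liu. Online saddle point problem and online convex-concave optimization. arXiv:2312.06957, 2023.
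\bibitem{Nemirovsky92} A.~Nemirovsky. Information-based complexity of linear operator equations. \emph{Journal of Complexity}, 1992.
\bibitem{Ouyang21} Y.~Ouyang, Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Mathematical Programming}, 2021.
\bibitem{Rakhlin13} A.~Rakhlin, K.~Sridharan. Optimization, learning, and games with predictable sequences. \emph{NIPS}, 2013.
\bibitem{Sedlmayer23} M.~Sedlmayer, D.-K. Nguyen, R.~I. Bo\c{t}. A fast optimistic method for monotone variational inequalities. \emph{ICML}, 2023.
\bibitem{Syrgkanis15} V.~Syrgkanis, A.~Agarwal, H.~Luo, R.~E. Schapire. Fast convergence of regularized learning in games. \emph{NIPS}, 2015.
\bibitem{Vyas26} A.~Vyas, B.~Bullins. Online min-max optimization: From individual regrets to cumulative saddle points. arXiv:2602.10565, 2026.
\bibitem{Woodworth16} B.~Woodworth, N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.
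\bibitem{Yan23} Y.-H. Yan, P.~Zhao, Z.-H. Zhou. Fast rates in time-varying strongly monotone games. \emph{ICML}, 2023.
\bibitem{Yoon21} T.~Yoon, E.~K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. \emph{ICML}, 2021.
\bibitem{Zhang22} M.~Zhang, P.~Zhao, H.~Luo, Z.-H. Zhou. No-regret learning in time-varying zero-sum games. \emph{ICML}, 2022.
\end{thebibliography}

\appendix

\section{Omitted proofs}

Throughout the appendix, time is written as a subscript.

\subsection{Proofs from Section~\ref{sec:bspp}}\label{app:upper}

\subsubsection{A dynamic RVU bound}

We begin with one player facing arbitrary utilities. We drop the index $i$ from everything except $\cX_i$ and $D_i$. Let $\tau_t=1/\beta_t$, and define the \emph{anchor} $a_t=\hx_t-\tau_tp_t$.

\begin{lemma}\label{lem:anchor}
For all $t\ge1$, we have $0<\beta_t\le\frac18$, $a_t\in\cX_i$, $\|p_t\|\le\beta_tD_i$ and $\tau_{t+1}\le\tau_t+\frac12$.
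\end{lemma}

\begin{proof}
The first two claims hold for $t=1$. Suppose they hold at time $t$. Then $\|p_t\|=\beta_t\|\hx_t-a_t\|\le\beta_tD_i$. Hence $\beta_{t+1}\ge\beta_t(1-\beta_t/8)>0$, which gives $\tau_{t+1}\le\tau_t+\frac1{8-\beta_t}\le\tau_t+\frac12$. Moreover,
\begin{equation}\label{eq:anchor}
a_{t+1}=\hx_{t+1}-\tau_{t+1}p_t-q_t=\hx_t-(\tau_{t+1}-1)p_t=\hx_t+\frac{\tau_{t+1}-1}{\tau_t}(a_t-\hx_t).
\end{equation}
The last fraction lies in $[0,1]$, so $a_{t+1}\in\cX_i$.
\end{proof}

The next lemma is the dynamic RVU (regret bounded by variation in utilities) bound of~\cite{Zhang22,APFS23} with one more negative term.

\begin{lemma}\label{lem:rvu}
For any utilities, any $m\ge1$ and any comparators $x_1^\star,\dots,x_m^\star\in\cX_i$,
\begin{align*}
2\eta\dreg^{(m)}\le{}&2D_i^2+4D_i\sum_{t=1}^{m-1}\|x_{t+1}^\star-x_t^\star\|+2\eta^2\sum_{t=1}^m\|u_t-u_{t-1}\|^2\\
&-\frac12\sum_{t=1}^m\big(\|x_t-\hx_t\|^2+\|x_t-\hx_{t+1}\|^2\big)-\sum_{t=1}^m\tau_{t+1}\|p_t\|^2.
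\end{align*}
\end{lemma}

\begin{proof}
Fix $x\in\cX_i$. The optimality conditions of the two projections give
\begin{align*}
2\ip{\eta u_t-p_t}{x-\hx_{t+1}}&\le\|\hx_t-x\|^2-\|\hx_{t+1}-x\|^2-\|\hx_{t+1}-\hx_t\|^2,\\
2\ip{\eta u_{t-1}-p_t}{\hx_{t+1}-x_t}&\le\|\hx_{t+1}-\hx_t\|^2-\|x_t-\hx_{t+1}\|^2-\|x_t-\hx_t\|^2.
\end{align*}
Projections are nonexpansive, so $2\eta\ip{u_t-u_{t-1}}{\hx_{t+1}-x_t}\le2\eta^2\|u_t-u_{t-1}\|^2$. Adding the three inequalities,
\begin{align}
2\eta\ip{u_t}{x-x_t}\le{}&\|\hx_t-x\|^2-\|\hx_{t+1}-x\|^2+2\eta^2\|u_t-u_{t-1}\|^2\notag\\
&-\|x_t-\hx_t\|^2-\|x_t-\hx_{t+1}\|^2+2\ip{p_t}{x-x_t}.\label{eq:onestep}
\end{align}
To bound the last term, write $x-x_t=(x-a_t)-\tau_tp_t+(\hx_t-x_t)$. By Young's inequality,
\begin{equation}\label{eq:pterm}
2\ip{p_t}{x-x_t}\le\|a_t-x\|^2-\|a_t+p_t-x\|^2+(3-2\tau_t)\|p_t\|^2+\tfrac12\|x_t-\hx_t\|^2.
\end{equation}
The point $a_t+p_t=(1-\beta_t)a_t+\beta_t\hx_t$ lies in $\cX_i$. By~\eqref{eq:anchor}, its distance from $a_{t+1}$ is $|\tau_{t+1}-\tau_t|\,\|p_t\|\le D_i|1-r|$, where $r=\tau_{t+1}/\tau_t$. We have $|1-r|=(1-r)+2(r-1)_+\le-\ln r+2(r-1)_+$, and the window rule gives
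\[
(r-1)_+=\tau_{t+1}(\beta_t-\beta_{t+1})_+\le\frac{\tau_{t+1}\|p_t\|^2}{8D_i^2}.
\]
Since $\|\cdot-x\|^2$ is $2D_i$-Lipschitz on $\cX_i$, it follows that
\begin{equation}\label{eq:move}
\|a_{t+1}-x\|^2\le\|a_t+p_t-x\|^2+2D_i^2\ln\frac{\tau_t}{\tau_{t+1}}+\tfrac12\tau_{t+1}\|p_t\|^2.
\end{equation}
Now combine \eqref{eq:onestep}--\eqref{eq:move}. The coefficient of $\|p_t\|^2$ is $3-2\tau_t+\frac12\tau_{t+1}\le4-\frac32\tau_{t+1}\le-\tau_{t+1}$, by Lemma~\ref{lem:anchor} and $\tau_{t+1}\ge8$. With
\[
\Phi_t(x)=\|\hx_t-x\|^2+\|a_t-x\|^2+2D_i^2\ln(\tau_t/8),
\]
we obtain
\begin{align*}
2\eta\ip{u_t}{x-x_t}\le{}&\Phi_t(x)-\Phi_{t+1}(x)+2\eta^2\|u_t-u_{t-1}\|^2\\
&-\tfrac12\|x_t-\hx_t\|^2-\|x_t-\hx_{t+1}\|^2-\tau_{t+1}\|p_t\|^2.
\end{align*}
On $\cX_i$, each $\Phi_t$ is nonnegative and $4D_i$-Lipschitz, and $\Phi_1\le2D_i^2$. Take $x=x_t^\star$ and sum over $t$.
\end{proof}

For the rest of Appendix~\ref{app:upper}, all $n$ players run \dogd{} with a common $\eta\le\frac1{4L}$. The symbols $z_t,\hz_t,p_t,q_t$ now denote concatenations over the players. We set $F_0\equiv0$, $z_0=\hz_0=\hz_1$ and $p_0=q_0=0$, and define
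\begin{gather*}
v_t=\hz_{t+1}-\hz_t=p_t+q_t,\qquad s_t=\|z_t-\hz_{t+1}\|,\qquad\delta_t=\eta\max_{z\in\cZ}\|F_t(z)-F_{t-1}(z)\|,\\
X_t=\sum_i\frac{\|p_{i,t}\|^2}{\beta_{i,t+1}},\qquad Y_t=\sum_i\beta_{i,t+1}\|q_{i,t}\|^2,\qquad Z_t=Y_t+\tfrac14s_t^2,\\
S_t=\|p_t\|^2+\|q_t\|^2+s_t^2.
\end{gather*}
We also abbreviate
\[
\Lambda=D+\eta G,\qquad V=\VN,\qquad W=\sum_{t=2}^T\delta_t^2=\eta^2\mathcal V_F,\qquad P=\sum_{t=2}^T\delta_t=\eta\mathcal P_F.
\]
Note that $\delta_1\le\eta G$ and $\|v_t\|^2\le2S_t$.

\begin{lemma}\label{lem:slow}
We have (i) $\sum_{t=1}^TX_t\le4\Lambda^2+4W+4DV$, and (ii) $\sum_{t=1}^mX_t\le10\,m^{3/4}(\Lambda^2+W)$ for every $m\in[T]$.
\end{lemma}

\begin{proof}
Let $z_t^\star\in\cZ$ satisfy $\ip{F_t(z_t)}{z_t-z_t^\star}\ge-\epsilon_t$ for $t\le m$. The players' dynamic regrets against these comparators then sum to at least $-\sum_t\epsilon_t$. Since $\eta L\le\frac14$,
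\[
2\eta^2\|F_t(z_t)-F_{t-1}(z_{t-1})\|^2\le\tfrac14\|z_t-z_{t-1}\|^2+4\delta_t^2\le\tfrac12\|z_t-\hz_t\|^2+\tfrac12s_{t-1}^2+4\delta_t^2.
\]
Summing Lemma~\ref{lem:rvu} over the players, and using Cauchy-Schwarz and $2D^2+4\delta_1^2\le4\Lambda^2$, we get
\begin{equation}\label{eq:slow}
\sum_{t=1}^mX_t\le4\Lambda^2+4W+4D\sum_{t=1}^{m-1}\|z_{t+1}^\star-z_t^\star\|+2\eta\sum_{t=1}^m\epsilon_t.
\end{equation}
By monotonicity, any comparators are admissible with $\epsilon_t=n\eg^{(t)}(z_t^\star)$. As $2\eta n\le4DC$, this proves (i).

For (ii), cut $[m]$ into consecutive blocks of length $b=\lceil m^{1/4}\rceil\le2m^{1/4}$, the last possibly shorter. On the block starting at $t_0$, let $z_t^\star$ be a fixed NE of round $t_0$. Monotonicity of $F_{t_0}$ allows $\eta\epsilon_t=D\sum_{t_0<j\le t}\delta_j$. Therefore
\[
\eta\sum_{t=1}^m\epsilon_t\le Db\sum_{j=2}^m\delta_j\le2Dm^{3/4}\sqrt W.
\]
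The comparator changes at most $m/b\le m^{3/4}$ times. So \eqref{eq:slow} is at most $4\Lambda^2+4W+m^{3/4}(4D^2+4D\sqrt W)$, which implies (ii).
\end{proof}

\subsubsection{A potential for the speed of the dynamics}

The second potential makes no reference to equilibria.

\begin{lemma}\label{lem:fast}
There are numbers $\Psi_t$ with $\Psi_0=0$ and $\frac14\|v_t\|^2\le\Psi_t\le5S_t$ such that, for all $t\ge1$,
\[
\Psi_t+Z_t\le\Psi_{t-1}+2\delta_t\|v_t\|.
\]
\end{lemma}

\begin{proof}
For $t\ge0$, define
\[
g_t=-(v_t+p_t),\qquad c_t=g_t-\eta F_t(z_t),\qquad e_t=\eta F_t(\hz_{t+1})-\eta F_t(z_t),\qquad r_t=e_t-v_t.
\]
All four vanish at $t=0$, and $\|e_t\|\le s_t/4$. The projection defining $\hz_{t+1}$ gives
\begin{equation}\label{eq:normal}
\ip{c_t}{z-\hz_{t+1}}\le0\qquad\text{for all }z\in\cZ.
\end{equation}
Fix $t\ge1$, and let $\Delta g=g_t-g_{t-1}$, $\Delta p=p_t-p_{t-1}$ and $\nu=\ip{c_t-c_{t-1}}{v_t}$. By~\eqref{eq:normal} at times $t$ and $t-1$, we have $\nu\ge-\ip{c_{t-1}}{v_t}\ge0$.

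We first bound $s_t$. The update rule can be written as $z_t=\Pi_{\cZ}(\hz_{t+1}+\Delta g+c_{t-1})$. Testing this projection against $\hz_{t+1}$ gives
\[
s_t^2\le\ip{\Delta g}{z_t-\hz_{t+1}}+\ip{c_{t-1}}{z_t-\hz_t}-\ip{c_{t-1}}{v_t}\le\tfrac12\|\Delta g\|^2+\tfrac12s_t^2+\nu.
\]
That is,
\begin{equation}\label{eq:s}
s_t^2\le\|\Delta g\|^2+2\nu.
\end{equation}

Next, monotonicity gives $\eta\ip{F_t(\hz_{t+1})-F_{t-1}(\hz_t)}{v_t}\ge-\delta_t\|v_t\|$. Since $\eta F_t(\hz_{t+1})=r_t-p_t-c_t$, this reads
\begin{equation}\label{eq:mono}
2\ip{r_t-r_{t-1}}{v_t}\ge2\ip{\Delta p}{v_t}+2\nu-2\delta_t\|v_t\|.
\end{equation}
We expand both inner products, using $v_t=v_{t-1}-\Delta g-\Delta p$ and $\ip{\Delta p}{q_{t-1}}=Y_{t-1}$:
\begin{align*}
2\ip{r_t-r_{t-1}}{v_t}&=\|e_t\|^2-\|r_t\|^2-\|e_{t-1}-\Delta g-\Delta p\|^2+\|r_{t-1}\|^2,\\
2\ip{\Delta p}{v_t}&=\|p_t\|^2-\|p_{t-1}\|^2+2Y_{t-1}-2\ip{\Delta p}{\Delta g}-3\|\Delta p\|^2.
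\end{align*}
Let $H_t=\|r_t\|^2+\|p_t\|^2$. When we substitute into~\eqref{eq:mono}, the terms $\ip{\Delta p}{\Delta g}$ cancel, leaving
\begin{align*}
H_t-H_{t-1}-2\delta_t\|v_t\|
&\le\|e_t\|^2-\|e_{t-1}-\Delta g\|^2+2\ip{e_{t-1}}{\Delta p}+2\|\Delta p\|^2-2Y_{t-1}-2\nu\\
&\le\|e_t\|^2+2\|e_{t-1}\|^2-\tfrac12\|\Delta g\|^2-2\nu+3\|\Delta p\|^2-2Y_{t-1}\\
&\le\|e_t\|^2+2\|e_{t-1}\|^2-\tfrac12s_t^2-Y_{t-1}.
\end{align*}
The second line uses $\|e_{t-1}-\Delta g\|^2\ge\frac12\|\Delta g\|^2-\|e_{t-1}\|^2$ and Young's inequality. The third uses~\eqref{eq:s}, $\nu\ge0$ and $\|\Delta p\|^2\le Y_{t-1}/8$. Since $3\|e_t\|^2\le\frac14s_t^2$, the claimed recursion holds for
\[
\Psi_t=\|r_t\|^2+\|p_t\|^2+2\|e_t\|^2-Y_t.
\]
For the lower bound on $\Psi_t$, note that $\|r_t\|^2+2\|e_t\|^2\ge\frac23\|v_t\|^2$ and $Y_t\le\frac18\|v_t-p_t\|^2\le\frac14(\|v_t\|^2+\|p_t\|^2)$. For the upper bound, $\Psi_t\le2\|v_t\|^2+\|p_t\|^2+4\|e_t\|^2\le5S_t$.
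\end{proof}

\subsubsection{Balancing the two potentials}

The following lemma shows that the window rule competes with any reference sequence $(\gamma_t)$. That sequence appears only in the analysis, so we may choose it in hindsight.

\begin{lemma}\label{lem:balance}
For any $\gamma_1,\dots,\gamma_T\in(0,\frac18]$,
\[
\sum_{t=1}^TS_t\le D^2+8D^2\sum_{t=1}^{T-1}|\gamma_{t+1}-\gamma_t|+2\sum_{t=1}^T\min\{\gamma_tX_t,\ 4\gamma_t^2D^2\}+2\sum_{t=1}^T\frac{Z_t}{\gamma_t}.
\]
\end{lemma}

\begin{proof}
Fix $t$, write $\gamma=\gamma_t$, and consider for each player
\[
E_i=\|p_{i,t}\|^2+\|q_{i,t}\|^2+8D_i^2\big(|\beta_{i,t+1}-\gamma|-|\beta_{i,t}-\gamma|\big).
\]
Suppose that $\beta_{i,t+1}\ge\gamma$. Then the last term is at most $8D_i^2(\beta_{i,t+1}-\beta_{i,t})\le\|q_{i,t}\|^2-\|p_{i,t}\|^2$. Hence
\[
E_i\le2\|q_{i,t}\|^2\le\frac{2\beta_{i,t+1}\|q_{i,t}\|^2}{\gamma}.
\]
Suppose instead that $\beta_{i,t+1}<\gamma$. Then the cap $\frac18$ is inactive, and the last term is at most $8D_i^2(\beta_{i,t}-\beta_{i,t+1})=\|p_{i,t}\|^2-\|q_{i,t}\|^2$. By Lemma~\ref{lem:anchor}, $\|p_{i,t}\|\le\beta_{i,t}D_i\le2\beta_{i,t+1}D_i$. Hence
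\[
E_i\le2\|p_{i,t}\|^2\le2\min\Big\{\frac{\gamma\|p_{i,t}\|^2}{\beta_{i,t+1}},\ 4\gamma^2D_i^2\Big\}.
\]
Let $\phi_t(\gamma)=8\sum_iD_i^2|\beta_{i,t}-\gamma|$. Summing over the players and adding $s_t^2\le s_t^2/(2\gamma_t)$ gives
\[
S_t\le\phi_t(\gamma_t)-\phi_{t+1}(\gamma_t)+2\min\{\gamma_tX_t,4\gamma_t^2D^2\}+2Z_t/\gamma_t.
\]
Each $\phi_t$ is nonnegative and $8D^2$-Lipschitz, and $\phi_1(\gamma_1)\le D^2$. Summing over $t$ finishes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

In a BSPP we have $\mathcal V_F\le\|\cZ\|^2\VA$ and $\mathcal P_F\le\|\cZ\|\PA$. Theorem~\ref{thm:main} is thus a special case of the next statement.

\begin{theorem}[Detailed version of Theorem~\ref{thm:main}]\label{thm:detailed}
Let all players run \dogd{} with $\eta\le\frac1{4L}$ in a sequence of games whose operators are monotone, $L$-Lipschitz and bounded by $G$. Let $\Lambda=D+\eta G$. Then $\eg^{(t)}(z_t)^2\le5\Lambda^2S_t/\eta^2$ for every $t$, and
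\[
\sum_{t=1}^TS_t\lesssim\Lambda^2+\min\Big\{\eta^2\mathcal V_F+(\eta^2\mathcal V_F)^{1/3}(D\VN)^{2/3},\ \ \eta\Lambda\mathcal P_F\Big\}.
\]
\end{theorem}

\begin{proof}
Recall that $g_t=-(q_t+2p_t)$, so $\|g_t\|\le\sqrt{5S_t}$. By~\eqref{eq:normal}, for any $z\in\cZ$,
\[
\eta\ip{F_t(z_t)}{z_t-z}\le\eta Gs_t+\ip{g_t}{\hz_{t+1}-z}\le\Lambda\sqrt{5S_t}.
\]
This proves the first claim. We obtain the two bounds on $\Sigma=\sum_{t=1}^TS_t$ from two choices of reference sequence.

\emph{The bound in terms of $V$ and $W$.} Fix $K\ge8$. Let $k_t=\min\{K,\,8+\frac{t-1}{40}\}$ and $\gamma_t=1/k_t$. This sequence has total variation at most $\frac18$, so Lemmas~\ref{lem:balance} and~\ref{lem:fast} give
\[
\Sigma\le2D^2+2\sum_{t=1}^T\frac{X_t}{k_t}+2\sum_{t=1}^Tk_t(\Psi_{t-1}-\Psi_t)+4\sum_{t=1}^Tk_t\delta_t\|v_t\|.
\]
Summing by parts, the third term is at most $2\sum_{t<T}(k_{t+1}-k_t)\Psi_t\le\Sigma/4$. For the fourth term, $4k_t\delta_t\|v_t\|\le\frac14S_t+32k_t^2\delta_t^2$. Using $k_1=8$ and $1/k_t\le1/K+40/t$, we arrive at
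\[
\Sigma\lesssim\Lambda^2+K^2W+\frac1K\sum_{t=1}^TX_t+\sum_{t=1}^T\frac{X_t}t.
\]
By Lemma~\ref{lem:slow}(ii),
\[
\sum_{t=1}^T\frac{X_t}t=\sum_{m=1}^\infty\frac1{m(m+1)}\sum_{t=1}^{\min\{m,T\}}X_t\lesssim(\Lambda^2+W)\sum_{m=1}^\infty m^{-5/4}\lesssim\Lambda^2+W.
\]
Together with Lemma~\ref{lem:slow}(i), this shows that $\Sigma\lesssim\Lambda^2+K^2W+DV/K$ for every $K\ge8$. Take $K=\max\{8,(DV/W)^{1/3}\}$, or let $K\to\infty$ if $W=0$. The result is
\[
\Sigma\lesssim\Lambda^2+W+W^{1/3}(DV)^{2/3}.
\]

\emph{The bound in terms of $P$.} Let $R_t=\sqrt{\Psi_t}$, $b_t=4\delta_t+\Lambda/T$ and $M_t=R_{t-1}+b_t>0$. Let $B=\sum_{t=1}^Tb_t\le5\Lambda+4P$. Since $\|v_t\|\le2R_t$, Lemma~\ref{lem:fast} gives $R_t^2+Z_t\le R_{t-1}^2+b_tR_t$. This forces $R_t\le M_t$, and then
\[
Z_t\le R_{t-1}^2+b_tM_t-R_t^2\le M_t^2-R_t^2\le2M_t(M_t-R_t).
\]
By telescoping, $\sum_t(M_t-R_t)\le B$. As $M_{t+1}-M_t=b_{t+1}-(M_t-R_t)$, we also have $\sum_t|M_{t+1}-M_t|\le2B$.

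The bounds $\|p_t\|\le D/8$, $\|q_t\|\le9D/8$ and $s_t\le D$ give $R_t\le\sqrt{5S_t}\le4D$. Together with $\delta_t\le2\eta G$, this yields $M_t\le9\Lambda$. We may therefore take $\gamma_t=M_t/(72\Lambda)$ in Lemma~\ref{lem:balance}. Its terms satisfy
\begin{gather*}
8D^2\sum_t|\gamma_{t+1}-\gamma_t|\le\Lambda B,\qquad 2\sum_t\frac{Z_t}{\gamma_t}\le288\Lambda B,\\
8\gamma_t^2D^2\le\frac{M_t^2}{648}\le\frac{10S_{t-1}+18\Lambda b_t}{648}\le\tfrac12S_{t-1}+\Lambda b_t.
\end{gather*}
Since $S_0=0$, we conclude that $\Sigma\le D^2+\frac12\Sigma+290\Lambda B$, and so $\Sigma\lesssim\Lambda^2+\Lambda P$.
\end{proof}

\subsubsection{Variation-dependent regret bounds}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
Lemma~\ref{lem:rvu} with a constant comparator gives
\[
\reg_i^{(T)}\le\frac{D^2}\eta+2\eta(G^2+\mathcal V_F)+2\eta L^2\sum_{t=1}^T\|z_t-z_{t-1}\|^2.
\]
Since $\|z_t-z_{t-1}\|\le s_t+\|v_t\|+s_{t-1}$, the last sum is $\lesssim\sum_tS_t$. By Theorem~\ref{thm:detailed}, uniformly over $\eta\le\frac1{4L}$,
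\[
\reg_i^{(T)}=O\Big(\frac1\eta+\eta\VA+\min\big\{\eta^{5/3}\VA^{1/3}\VN^{2/3},\ \eta^2\PA\big\}\Big).
\]
It remains to set $1/\eta=4L\big(\sqrt{1+\VA}+\min\{\VA^{1/8}\VN^{1/4},\PA^{1/3}\}\big)$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:lower}}\label{app:lower}

The abbreviations of Appendix~\ref{app:upper} are no longer in force. We identify a strategy in $\mathbb B^d\times\{1\}$ with its first $d$ coordinates. A BSPP is then the same as a biaffine function $f(x,y)$ on $\mathbb B^d\times\mathbb B^d$. The utility vectors at $z=(x,y)$ are
\[
-\big(\nabla_xf,\ f-\ip{x}{\nabla_xf}\big)\qquad\text{and}\qquad\big(\nabla_yf,\ f-\ip{y}{\nabla_yf}\big).
\]
We may therefore assume that the algorithm receives the \emph{answer} $Jf(z)=(\nabla f(z),f(z))\in\R^{2d+1}$.

\subsubsection{Hiding directions from an algorithm}

\begin{definition}\label{def:template}
A \emph{template} consists of orthonormal vectors $w_1,\dots,w_M$, left unspecified, each with a \emph{release time} in $[T]$, and of biaffine functions $f_1,\dots,f_T$ of the coordinates $\ip{w_j}x$ and $\ip{w_j}y$. Let
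\[
\pi_t(z)^2=\sum_{j:\ w_j\text{ is released at time }\ge t}\big(\ip{w_j}x^2+\ip{w_j}y^2\big).
\]
The template \emph{forces gaps} $\alpha_1,\dots,\alpha_T\ge0$ if, for each $t$, there is a biaffine function $\tilde f_t$ involving only vectors released at times $\le t$ such that
\[
\pi_t(z)=0\quad\Longrightarrow\quad Jf_t(z)=J\tilde f_t(z)\ \text{ and }\ \eg^{(t)}(z)\ge\alpha_t.
\]
\end{definition}

Randomly chosen vectors are only nearly orthogonal to the algorithm's strategies, and exact answers could reveal them. We prevent this by adding a tiny random affine function to each game.

\begin{lemma}\label{lem:hide}
Fix a template that forces gaps $(\alpha_t)$, and let $\kappa>0$ be sufficiently small. For all sufficiently large $d$ and every algorithm, there are orthonormal $w_1,\dots,w_M\in\R^d$ and vectors $\xi_t\in\R^{2d+1}$ with $\|\xi_t\|\le\kappa$ such that the following holds. In the games $f_t(z)+\ip{\xi_t}{(z,1)}$, the expected sum of squared gaps is at least $\frac14\sum_t\alpha_t^2$.
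\end{lemma}

\begin{proof}
Below, $c$ denotes constants that depend only on the template. Every feasible $z$ is at distance $\pi_t(z)$ from a feasible point at which $\pi_t$ vanishes. By Lipschitz continuity,
\begin{equation}\label{eq:leak}
\|Jf_t(z)-J\tilde f_t(z)\|\le c\,\pi_t(z)\qquad\text{and}\qquad\eg^{(t)}(z)\ge\alpha_t-c\,\pi_t(z),
\end{equation}
where the gap refers to the unperturbed game.

Draw $(w_j)$ uniformly among orthonormal families, and independently draw $\xi_t\sim N(0,\frac{\kappa^2}{8d}I)$. The answer in round $t$ is $Jf_t(z_t)+U_{z_t}\xi_t$, where $U_z\xi=(\xi_{1:2d},\ip{\xi}{(z,1)})$. The map $U_z$ is invertible, with $\|U_z^{-1}\|\le3$. Let $\mathbb P$ denote this process, and let $\mathbb Q$ denote the process in which the answer is $J\tilde f_t(z_t)+U_{z_t}\xi_t$ instead.

Let $K_t$ be the relative entropy of $\mathbb P$ with respect to $\mathbb Q$, both restricted to the algorithm's random seed, the vectors $(w_j)$ and the first $t$ answers. Then $K_0=0$. The chain rule, the formula for the relative entropy of two Gaussians with equal covariance, and~\eqref{eq:leak} give
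\begin{equation}\label{eq:kl}
K_t\le K_{t-1}+c\,\kappa^{-2}d\;\E_{\mathbb P}\,\pi_t(z_t)^2.
\end{equation}

Under $\mathbb Q$, the point $z_t$ is a function of the seed, of $\xi_1,\dots,\xi_{t-1}$, and of the vectors released before time $t$. Conditionally on these, every other $w_j$ is uniform on the unit sphere of a subspace of dimension $d'\ge d-M\ge d/2$. For $\|x\|\le1$, the even moments of $\sqrt{d'}\ip{w_j}x$ are at most those of a standard Gaussian. Hence $\E\exp(d\ip{w_j}x^2/8)\le\sqrt2$. As $\pi_t(z_t)^2$ is a sum of at most $2M$ such squares, H\"older's inequality gives
\[
\E_{\mathbb Q}\exp\Big(\frac{d\,\pi_t(z_t)^2}{16M}\Big)\le\sqrt2.
\]
The Donsker--Varadhan inequality $\E_{\mathbb P}h\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\E_{\mathbb Q}e^h$ now yields
\begin{equation}\label{eq:dv}
d\;\E_{\mathbb P}\,\pi_t(z_t)^2\le16M(K_{t-1}+1).
\end{equation}
By \eqref{eq:kl}, \eqref{eq:dv} and induction, $K_T$ is bounded independently of $d$ and of the algorithm. So $\E_{\mathbb P}\pi_t(z_t)^2\to0$ as $d\to\infty$, uniformly over algorithms.

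For large $d$, it follows that with probability at least $\frac12$ we have $\|\xi_t\|\le\kappa$ and $\pi_t(z_t)\le\kappa$ for all $t$. Fix a realization of $(w_j)$ and $(\xi_t)$ for which this event has probability at least $\frac12$ over the seed. The perturbation changes each gap by at most $2\kappa$. On the event, \eqref{eq:leak} shows that the gap in round $t$ is at least $\alpha_t-(c+2)\kappa$. The lemma follows for small $\kappa$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

We use two templates, both of the form $f_t(x,y)=\ip{y}{B_t(x-x_t^\star)}$ with $\|x_t^\star\|\le1$. In such a game $(x_t^\star,0)$ is a Nash equilibrium. Player $x$ gains $f_t(x,y)$ by deviating to $x_t^\star$, and Player $y$ gains $\|B_t(x-x_t^\star)\|-f_t(x,y)$ by best responding. Therefore
\begin{equation}\label{eq:residual}
\eg^{(t)}(x,y)\ge\tfrac12\|B_t(x-x_t^\star)\|.
\end{equation}
Up to transposition and a zero row, the payoff matrix is $[B_t,\,-B_tx_t^\star]$.

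\begin{lemma}\label{lem:t1}
For every $N\in[T]$, there is a template with $\|\A_t\|\le1$, $\VN=0$ and $\VA=\PA=N-1$ that forces gaps with $\sum_t\alpha_t^2=N/16$.
\end{lemma}

\begin{proof}
Use vectors $u,v_1,\dots,v_N$, with $v_t$ released at time $t$ and $u$ at time $N$. For $t\le N$, let
\[
f_t=\tfrac12\ip{v_t}y(\ip ux-1),\qquad\tilde f_t=-\tfrac12\ip{v_t}y,\qquad\alpha_t=\tfrac14.
\]
For $t>N$, let $f_t=\tilde f_t=f_N$ and $\alpha_t=0$. The point $(u,0)$ is an equilibrium of every game, and each of the $N-1$ changes of the matrix has norm $1$.

If $t\le N$ and $\pi_t(z)=0$, then $f_t-\tilde f_t$ is a product of two linear forms that both vanish at $z$. Hence $Jf_t(z)=J\tilde f_t(z)$, and \eqref{eq:residual} gives a gap of at least $\frac14$.
\end{proof}

\begin{lemma}\label{lem:t2}
For all $k,N\in\mathbb N$ with $2kN\le T$, there is a template with $\|\A_t\|\le\frac32$, $\VN\le2N$, $\VA\le N/k^3$ and $\PA\le N/k$ that forces gaps with $\sum_t\alpha_t^2\ge N/(216k)$.
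\end{lemma}

\begin{proof}
For $h\in[N]$ and $j\in[3k]$, use vectors $u_{h,j}$ and $v_{h,j}$, both released at time $2k(h-1)+\max\{1,j-k\}$. Put $u_{h,0}=0$ and $\rho=1/(k\sqrt{3k})$, and define
\[
B=\frac12\sum_{h=1}^N\sum_{j=1}^{3k}v_{h,j}(u_{h,j}-u_{h,j-1})^\top,\qquad\bar x_h=\rho\sum_{j=1}^{3k}\min\{j,k\}\,u_{h,j}.
\]
Then $\|B\|\le1$ and $\|\bar x_h\|\le1$. Moreover, $B\bar x_h=\frac\rho2\sum_{j\le k}v_{h,j}$ has norm at most $\frac1{2k}$.

We take $B_t=B$ in all rounds. In round $t=2k(h-1)+s$ with $s\in[2k]$, let $x_t^\star=\lambda_s\bar x_h$, where $\lambda_s=\min\{s,2k-s\}/k$. After round $2kN$, let $x_t^\star=0$ and $\alpha_t=0$. The game changes at most $2kN$ times. Each change moves $x_t^\star$ by at most $1/k$ and the matrix by at most $1/(2k^2)$. This gives the stated bounds on the variation measures.

Obtain $\tilde f_t$ from $f_t=\ip y{Bx}-\ip y{Bx_t^\star}$ by deleting from $\ip y{Bx}$ each term $\frac12\ip{v_{h',j}}y\ip{u_{h',j}-u_{h',j-1}}x$ whose vector $v_{h',j}$ is released after time $t$. What remains involves only vectors released by time $t$. In a deleted term, $u_{h',j-1}$ is either zero or released at time $\ge t$. Both factors of the term thus vanish when $\pi_t(z)=0$, and then $Jf_t(z)=J\tilde f_t(z)$.

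Finally, let $t=2k(h-1)+s$ and $\pi_t(z)=0$. The vector $u_{h,3k}$ is released at time $2kh\ge t$, so $\ip{u_{h,3k}}x=0$. By telescoping,
\[
\Big\langle\sum_{j=1}^{3k}v_{h,j},\ B(x-x_t^\star)\Big\rangle=\tfrac12\ip{u_{h,3k}}{x-x_t^\star}=-\tfrac12\lambda_sk\rho.
\]
Cauchy-Schwarz gives $\|B(x-x_t^\star)\|\ge\lambda_s/(6k)$. By~\eqref{eq:residual} we may take $\alpha_t=\lambda_s/(12k)$. The claim follows from $\sum_{s=1}^{2k}\lambda_s^2\ge2k/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal M=\min\{W+W^{1/3}V^{2/3},P,\sqrt{TW},T\}$. The perturbation in Lemma~\ref{lem:hide} changes each matrix by at most $\kappa$ and each gap by at most $2\kappa$. It thus changes each variation measure by $O(T\kappa)$. Halving $V,W,P$ leaves room for this when $\kappa$ is small, and reduces $\mathcal M$ by a factor of at most $2$. It therefore suffices to find, for arbitrary positive budgets, a template within the budgets that has $\|\A_t\|\le\frac32$ and $\sum_t\alpha_t^2\gtrsim1+\mathcal M$.

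Suppose first that $\mathcal M\le12\max\{1,W\}$. Apply Lemma~\ref{lem:t1} with $N=\min\{T,1+\lfloor\min\{W,P\}\rfloor\}$. The budgets are respected, and $N\ge\max\{1,\min\{W,\mathcal M\}\}\ge\max\{1,\mathcal M/12\}$.

Now suppose that $\mathcal M>12\max\{1,W\}$. Then $W^{1/3}V^{2/3}\ge\mathcal M/2$, so $V\ge\frac13\mathcal M\sqrt{\mathcal M/W}$. Let
\[
k=\big\lceil\sqrt{\mathcal M/W}\,\big\rceil\le2\sqrt{\mathcal M/W},\qquad N=\lfloor\mathcal Mk/12\rfloor\ge\mathcal Mk/24.
\]
These values satisfy
\[
2kN\le\frac{2\mathcal M^2}{3W}\le T,\qquad2N\le\frac{\mathcal Mk}6\le V,\qquad\frac N{k^3}\le\frac{\mathcal M}{12k^2}\le W,\qquad\frac Nk\le\mathcal M\le P.
\]
Lemma~\ref{lem:t2} applies, and it gives $\sum_t\alpha_t^2\ge\mathcal M/5184\gtrsim1+\mathcal M$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:ogd}}

Let $\sigma=\frac12T^{-3/10}$. Write the strategies as $(x,x',1)$ and $(y,y',1)$, and consider the payoffs
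\[
\sigma(xy-y_t^\star x-x_t^\star y)+x'y',
\]
where $\zeta_t^\star=x_t^\star+\mathrm iy_t^\star$ will be chosen in the unit disc. The matrix is the direct sum of the entry $1$ and a block of norm at most $\sqrt2\sigma$, so its norm is $1$. The profile $((x_t^\star,0,1),(y_t^\star,0,1))$ is a Nash equilibrium, and $\|\A_{t+1}-\A_t\|\le\sigma|\zeta_{t+1}^\star-\zeta_t^\star|$.

Under \ogd, the coordinates $x'$ and $y'$ stay at $0$. In the variable $\zeta=x+\mathrm iy$, the operator is $-\mathrm i\sigma(\zeta-\zeta_t^\star)$. Let $\theta=\eta\sigma=\sigma/4\le\frac18$ and $\omega=e^{\mathrm i\theta}$. Put $d_0=0$ and $d_t=\frac14\omega^{t-1}$ for $t\ge1$, and define
\[
\hat\zeta_t=\mathrm i\theta\sum_{s<t}d_s,\qquad\zeta_t=\hat\zeta_t+\mathrm i\theta d_{t-1},\qquad\zeta_t^\star=\zeta_t-d_t.
\]
Since $|\omega-1|\ge0.9\,\theta$, we have $|\hat\zeta_t|\le\frac59$, $|\zeta_t|\le\frac34$ and $|\zeta_t^\star|\le1$. The constraints on $x$ and $y$ are thus never active. By induction, $\hat\zeta_t$ and $\zeta_t$ are exactly the iterates of \ogd.

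In every round, one player has a partial derivative of magnitude at least $\sigma|d_t|/\sqrt2$, and that player can move by $\frac14$ in either direction. The gap is therefore at least $\sigma/23$, and the squared gaps sum to $\Omega(T\sigma^2)=\Omega(T^{2/5})$.

On the other hand, $|\zeta_2^\star-\zeta_1^\star|=\frac14|2\mathrm i\theta+1-\omega|\le\theta$. For $t\ge2$,
\[
|\zeta_{t+1}^\star-\zeta_t^\star|=\tfrac14\big|\mathrm i\theta(1-\omega^{-1})+(1+\mathrm i\theta-\omega)\big|\le\theta^2.
\]
Hence $\VN\le\theta+T\theta^2=O(T^{2/5})$ and $\VA\le\sigma^2(\theta^2+T\theta^4)=O(T^{-4/5})$. It follows that $\VA+\VA^{1/3}\VN^{2/3}=O(1)$, and Theorem~\ref{thm:main} gives the claim for \dogd.\qed

\subsection{Proofs from Section~\ref{sec:general}}\label{app:ce}

\begin{proof}[Proof of Corollary~\ref{cor:ce}]
The operator of the $n+1$ agents is that of the BSPP with matrix $\A_t$, so Theorem~\ref{thm:detailed} applies. The identity deviation gains $0$ against every $\mu$, and no deviation has positive gain against a CE. As observed in~\cite{APFS23}, this allows the players' comparators to stay fixed: a CE together with the identity deviations is an exact Nash equilibrium. Thus $\VN\le\mathcal V_{\rm CE}$.

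The best-response gaps of the $n+1$ agents at $(\mu,\bar x)$ sum to
\[
\sum_{i=1}^n\max_{\bar x_i'}\mu^\top\A_{i,t}\bar x_i'-\min_{\mu'}\sum_{i=1}^n(\mu')^\top\A_{i,t}\bar x_i.
\]
Each maximum is nonnegative and the minimum is nonpositive. Hence $\operatorname{CeGap}^{(t)}(\mu)\le(n+1)\eg^{(t)}(\mu,\bar x)$, and the corollary follows.
\end{proof}

\end{document}
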